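\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}

\begin{document}

\title{Delay Bounds beyond Lipschitz Service Curves for a FIFO Element with Known Transmission Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A FIFO queue that is guaranteed a service curve usually also sends each packet, without pre-emption, at a known line rate $c$. The best available delay bound for such a queue is known to be tight only for $c$-Lipschitz service curves. We give two per-packet bounds that hold for any unbounded service curve and never exceed the earlier bounds. The first needs no new assumption. The second applies to causal systems that guarantee the curve to every input, and can be smaller than the earlier bounds by an arbitrarily large factor. Whenever the guarantee can be met at rate $c$, each bound is the exact worst-case delay in its model. This holds for any mix of sub-additive packet-level and bit-level arrival curves, provided that bit-level flows have no minimum packet length. We also obtain the exact end-to-end worst case, for any set of packet lengths, when a flow with a concave arrival curve crosses several queues whose service curves are Lipschitz at their line rates.
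\end{abstract}

\section{Introduction}\label{sec:intro}
A time-sensitive network must come with a proof that no packet is late. Network calculus \cite{LBT,BBC} obtains such proofs from an arrival curve $\alpha$, which limits the traffic entering a queue, and a service curve $\beta$, which describes the service promised to it. For a FIFO queue, the classical delay bound is
\begin{equation}\label{eq:classical}
\Delta=\sup_{t\ge0}\{\beta\dn(\alpha(t))-t\}.
\end{equation}
Here and below, $f\dn$ and $f\up$ are the lower and upper pseudo-inverses of $f$, and $f^+$ is its right limit.

Mohammadpour, Stai and Le~Boudec \cite{MSL19} observed that \eqref{eq:classical} ignores the line rate $c$ at which a selected packet is sent. For a rate-latency curve $\beta(t)=R[t-T]^+$, they lowered the bound for a packet of length $l$ to $\Delta-l(1/R-1/c)$, and they proved tightness for concave $\alpha$. In \cite{MSL23}, they extended the bound to general service curves and to constraints on the number of packets. If $w(t)$ bounds the traffic that arrives ahead of the packet in the last $t$ time units, for instance $w=\alpha^+-l$, their bound is\footnote{Lemma~1 of \cite{MSL23} is written with $\beta\dn$. The two forms agree unless $w$ takes a value at which $\beta$ is flat. In that case $\beta\up$, as in \cite{MSL19}, is needed: a lone packet has nothing ahead of it, yet it may wait for the latency $T$.}
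\begin{equation}\label{eq:old}
\Delta^0_l=\frac lc+\sup_{t\ge0}\{\beta\up(w(t))-t\}.
\end{equation}
They proved it tight for packet-level constraints when $\beta$ is $c$-Lipschitz. More recently, Jiang \cite{Jiang26} obtained the same supremum, with $w=\alpha^+-l$, as a delay bound when the output is counted in whole packets, which formally is the case $c=\infty$.

Many service curves are not $c$-Lipschitz, including FIFO residual curves, staircases and pure delays. For these, \eqref{eq:old} can even exceed \eqref{eq:classical}, and, to our knowledge, the worst-case delay has not been determined.

In this paper, we improve \eqref{eq:old} by applying the service guarantee $u$ time units \emph{after} the packet starts its transmission. At most $cu$ further bits have left by then, which leads to the bound
\begin{equation}\label{eq:simple}
\frac lc+\sup_{t\ge0}\{\beta\up(w(t)+cu)-t-u\}.
\end{equation}
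Our results, for unbounded service curves, are as follows.
\begin{itemize}
\item Every $u\in[0,l/c)$ is allowed in \eqref{eq:simple}. If the system is causal and guarantees $\beta$ to every input, then every $u\ge0$ with $cu<l+\beta(u)$ is allowed (Theorem~\ref{thm:bound}). The first range can beat \eqref{eq:classical} and \eqref{eq:old} simultaneously. The second can beat both by an arbitrarily large factor.
\item In both cases, optimizing $u$ on finite time horizons gives the exact worst case (Theorem~\ref{thm:tight}). We assume that the guarantee is feasible at rate $c$ and, as in \cite{MSL19}, that flows with bit-level constraints may send arbitrarily short packets. Arrival curves need only be sub-additive. It follows that, among the curves with $\beta(t)\le ct$, the $c$-Lipschitz ones are precisely those for which \eqref{eq:old} is always tight.
\item For a flow with a concave arrival curve that crosses several systems in series, each with a service curve that is Lipschitz at its line rate, we find the exact end-to-end worst case for any set of packet lengths (Theorem~\ref{thm:path}). For rate-latency curves this gives a closed-form bound whose one-hop case is the bound of \cite{MSL19}.
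\end{itemize}

We build on several existing ideas. The case $u=0$ of Lemma~\ref{lem:start} is due to \cite{MSL19}. Computing a latest output by deconvolution is familiar from optimal smoothing \cite[Chapter~5]{LBT}. Xu and Andersland \cite{XA21} point out, in a slotted model, that a causal scheduler must provide for every continuation of its input and may therefore serve more than it promised. Chaining per-packet inequalities along a path goes back at least to \cite{GLV95}, and a related per-packet server model is studied in \cite{Jiang24}.

\section{System Model}\label{sec:sys}
We use the FIFO system of \cite{MSL19,MSL23}. An \emph{input} is a sequence of packets with arrival times $0\le A_1\le A_2\le\cdots$, finitely many of which lie in any bounded interval. The $l_k>0$ bits of packet $k$ arrive together. We write $S_k=l_1+\dots+l_k$ and $S_0=0$. A \emph{schedule} consists of start times $Q_k\ge A_k$ such that $Q_{k+1}\ge D_k$, where $D_k=Q_k+l_k/c$ is the departure time. The response time of packet $k$ is $D_k-A_k$. The cumulative input and output are
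\[
I(t)=\sum_{k:A_k<t}l_k,\qquad O(t)=\sum_k\min\big(l_k,c[t-Q_k]^+\big).
\]
Thus $O\le I$, the function $O$ is $c$-Lipschitz, and $O(Q_k)=S_{k-1}$.

The service curve $\beta:[0,\infty)\to[0,\infty]$ is nondecreasing, left-continuous and unbounded, with $\beta(0)=0$. For $v\ge t$, let
\[
F(t,v)=\min_{0\le s\le t}\{I(s)+\beta(v-s)\}.
\]
The minimum exists by lower semicontinuity. A schedule \emph{meets} $\beta$ if it has the usual service curve property
\begin{equation}\label{eq:service}
O(t)\ge F(t,t)\quad\text{for all }t\ge0 .
\end{equation}
We distinguish two models.

\emph{Model A.} We only know that the schedule under study meets $\beta$. This is what the bounds of \cite{MSL19,MSL23} use.

\emph{Model B.} The system meets $\beta$ on every input, whether or not that input obeys the arrival curves, and the system is \emph{causal}. Causality means that, if two inputs have the same packets arriving before time $t$, then any output possible for one coincides on $[0,t]$ with an output possible for the other.

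The pseudo-inverses of a nondecreasing function $f$ are $f\up(x)=\sup\{s\ge0: f(s)\le x\}$ and $f\dn(x)=\inf\{s\ge0:f(s)\ge x\}$, with $\inf\emptyset=\infty$. The function $f\dn$ is left-continuous \cite[Section~10.1]{Lieb}. For $s,t,x\ge0$, the definitions give
\begin{align}
\beta(s)\le x&\iff s\le\beta\up(x),\label{eq:invb}\\
x\le f^+(t)&\iff f\dn(x)\le t.\label{eq:inva}
\end{align}

The traffic consists of finitely many flows. Flow $i$ has a maximum packet length $L_i$ and a finite nondecreasing arrival curve $\alpha_i$ with $\alpha_i(0)=0$. We take $\alpha_i$ to be sub-additive, since it can be replaced by its sub-additive closure \cite{LBT}. The curve constrains every run of consecutive packets of the flow. If $t$ is the time from the first to the last arrival of the run, then:
\begin{itemize}
\item for a \emph{bit-level} flow, the run has at most $\alpha_i^+(t)$ bits, and we assume $\alpha_i^+(0)\ge L_i$;
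\item for a \emph{packet-level} flow, the run has at most $\alpha_i^+(t)$ packets, and we assume that $\alpha_i$ is integer-valued with $\alpha_i^+(0)\ge1$.
\end{itemize}
These conditions are equivalent to the usual definitions by time intervals \cite{LB18}, \cite[Section~III]{MSL23}. An input that satisfies them is \emph{conforming}. Simultaneous arrivals may be queued in any order.

The packet of interest has index $n$, length $l$, and belongs to flow $i_0$. Let $l'=l$ if this flow is bit-level and $l'=L_{i_0}$ otherwise, and define
\[
w(t)=\sum_{i\text{ bit-level}}\alpha_i^+(t)+\sum_{i\text{ packet-level}}L_i\,\alpha_i^+(t)-l'.
\]
Apply the constraint of each flow to its packets among $m,\dots,n$, and then remove packet $n$. For a conforming input, this gives
\begin{equation}\label{eq:w}
S_{n-1}-S_{m-1}\le w(A_n-A_m)\quad\text{for all }m\le n.
\end{equation}
The setting of \cite{MSL19} is that of a single bit-level flow, possibly an aggregate, for which $w=\alpha^+-l$.

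\section{Improved Delay Bounds}\label{sec:bound}
The two models lead to the same expression, optimized over different sets. Define
\[
U_l=[0,l/c),\qquad V_l=\{u\ge0: cu<l+\beta(u)\},
\]
so that $U_l\subseteq V_l$. For $U\in\{U_l,V_l\}$, let
\begin{equation}\label{eq:new}
\Delta_l(U)=\frac lc+\sup_{\tau\ge0}\ \inf_{u\in U}\ \psi_\tau(u),
\end{equation}
where
\[
\psi_\tau(u)=\sup_{0\le t\le\tau}\{\beta\up(w(t)+cu)-t-u\}.
\]

\begin{theorem}\label{thm:bound}
(Response time bounds) In the system of Section~\ref{sec:sys} with a conforming input, the response time of a packet of length $l$ of flow $i_0$ is at most $\Delta_l(U_l)$ in Model~A, and at most $\Delta_l(V_l)$ in Model~B. In particular, \eqref{eq:simple} is a bound for every $u\in U_l$ in Model~A, and for every $u\in V_l$ in Model~B.
\end{theorem}
\begin{proof}
Let $\tau=A_n-A_1$, and let $u$ belong to the set associated with the model. By Lemma~\ref{lem:start} below and \eqref{eq:w},
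\begin{align*}
Q_n&\le\max_{m\le n}\big\{A_m+\beta\up\big(w(A_n-A_m)+cu\big)\big\}-u\\
&\le A_n+\psi_\tau(u).
\end{align*}
Take the infimum over $u$ and add the transmission time $l/c$.
\end{proof}

\begin{lemma}\label{lem:start}
For any input, any packet $k$ and any $u\ge0$, let
\[
E_k(u)=\max_{m\le k}\{A_m+\beta\up(S_{k-1}-S_{m-1}+cu)\}-u .
\]
Then $Q_k\le E_k(u)$ for all $u\in U_{l_k}$ in Model~A, and for all $u\in V_{l_k}$ in Model~B.
\end{lemma}
\begin{proof}
Let $v=Q_k+u$. We first show that some $s\le A_k$ satisfies
\begin{equation}\label{eq:witness}
I(s)+\beta(v-s)\le S_{k-1}+cu .
\end{equation}

In Model~A, we have $O(v)\le O(Q_k)+cu=S_{k-1}+cu$. Hence \eqref{eq:service} provides an $s\in[0,v]$ that satisfies \eqref{eq:witness}. If $s>A_k$, then $I(s)\ge S_k>S_{k-1}+cu$, which is impossible.

In Model~B, form an input $I'$ by adding, at time $Q_k$, packets of total length greater than $cu$. By causality, $I'$ has an output $O'$ with $O'(Q_k)=O(Q_k)$, so that $O'(v)\le S_{k-1}+cu$. This output meets $\beta$, so \eqref{eq:witness} holds for some $s\in[0,v]$ with $I'$ in place of $I$. We must have $s\le Q_k$, since otherwise $I'(s)>S_{k-1}+cu$. Therefore $I'(s)=I(s)$, and \eqref{eq:witness} holds as written. If $A_k<s\le Q_k$, its left side is at least $S_k+\beta(u)$. This exceeds $S_{k-1}+cu$ because $u\in V_{l_k}$. Thus $s\le A_k$ again.

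In either model, let $m$ be the first packet with $A_m\ge s$. Then $m\le k$ and $I(s)=S_{m-1}$, so
\[
\beta(v-A_m)\le\beta(v-s)\le S_{k-1}-S_{m-1}+cu .
\]
By \eqref{eq:invb}, $Q_k+u\le A_m+\beta\up(S_{k-1}-S_{m-1}+cu)$.
\end{proof}

\begin{remark}
The choice $u=0$ shows that $\Delta_l(V_l)\le\Delta_l(U_l)\le\Delta_l^0$.

For a single bit-level flow, we also have $\Delta_l(U_l)\le\Delta$. Indeed, for $u<l/c$ and $\varepsilon>0$, we have $w(t)+cu<\alpha(t+\varepsilon)$, hence $\beta\up(w(t)+cu)\le\beta\dn(\alpha(t+\varepsilon))\le\Delta+t+\varepsilon$. It remains to let $u\uparrow l/c$ and $\varepsilon\downarrow0$.

If $\beta$ is $c$-Lipschitz, then $\beta(\beta\up(x)+u)\le x+cu$, that is,
\begin{equation}\label{eq:lip}
\beta\up(x+cu)-u\ge\beta\up(x).
\end{equation}
In this case $u=0$ is optimal and both bounds equal $\Delta^0_l$. In particular, Theorem~\ref{thm:bound} contains \cite[Theorem~1]{MSL19}.
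\end{remark}

\textbf{Case Studies:} Suppose that a FIFO link of rate $c$ also carries cross traffic with arrival curve $b'+r't$, where $0<r'<c$. For any $\theta\ge b'/c$, the traffic of interest is offered the residual service curve \cite[Section~6.2]{LBT}
\[
\beta(t)=\big(J+R(t-\theta)\big)1_{\{t>\theta\}},
\]
with $J=c\theta-b'$ and $R=c-r'$. We ask what can be deduced from one such curve and from $c$, with no further knowledge of the node. Let $\alpha(t)=b+rt$ for $t>0$, with $r\le R$. Since $\beta\up(x)=\theta+[x-J]^+/R$, the supremum in $\psi_\tau$ is reached at $t=0$, and
\[
\psi_\tau(u)=\theta+[b-l+cu-J]^+/R-u .
\]

First, assume that $e=b-J$ lies in $(0,l)$. The best $u\in U_l$ is $(l-e)/c$, and
\[
\Delta=\theta+\frac eR,\quad \Delta_l^0=\theta+\frac lc,\quad \Delta_l(U_l)=\theta+\frac ec .
\]
The new bound is strictly below both earlier ones. For $c=100$~Mb/s, $R=20$~Mb/s, $b=b'=l=1500$ bytes and $\theta=216~\mu$s, the earlier bounds are both $336~\mu$s and the new one is $240~\mu$s.

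Second, assume that $b'<l$ and $J\ge b$. Then $\Delta=\Delta_l(U_l)=\theta$ and $\Delta_l^0=\theta+l/c$. However, $cu-\beta(u)\to b'$ as $u\downarrow\theta$, so $V_l$ contains all $u$ slightly larger than $\theta$. Letting $u\downarrow\theta$ gives
\[
\Delta_l(V_l)\le\frac lc+\frac{b+b'-l}{R}.
\]
The right side does not depend on $\theta$. Hence the ratio of $\min(\Delta,\Delta_l^0)$ to $\Delta_l(V_l)$ tends to infinity with $\theta$. A causal system cannot use up the latency $\theta$, because it must remain able to honor the jump of $\beta$ if a burst arrives.

\section{Tightness of the Delay Bounds}\label{sec:tight}
We now show that neither bound can be lowered. Some feasibility condition on $\beta$ is unavoidable. In Model~A, a system can serve the specified traffic only if every conforming input has a schedule that meets $\beta$. In Model~B, applying \eqref{eq:service} to a burst of more than $ct$ bits at time $0$ shows that $\beta(t)\le ct$. These necessary conditions are all that we need.

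\begin{theorem}\label{thm:tight}
Assume that each bit-level flow $i$ may send packets of any length in $(0,L_i]$, and let $0<l\le L_{i_0}$.

(A) Suppose that every conforming input has a schedule that meets $\beta$, as is the case if $\beta(t)\le ct$ for all $t$. Over all conforming inputs and all such schedules, the supremum of the response time of a packet of length $l$ of flow $i_0$ is $\Delta_l(U_l)$.

(B) Suppose that $\beta(t)\le ct$ for all $t$. There is a causal scheduler, depending only on $\beta$ and $c$, that meets $\beta$ on every input and for which the supremum of this response time over conforming inputs is $\Delta_l(V_l)$.

Both statements include the case where the bound is infinite.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:bound}, only the lower bounds remain to be proved. Fix $\tau\ge0$ and $\varepsilon>0$, and let $t_0=\tau+2\varepsilon$.

\textbf{Step 1.} We build each flow backwards from $t_0$. Its $j$th packet from the end arrives at time $t_0-z_j$, where $0=z_1\le z_2\le\dots\le z_K\le t_0$. When dealing with flow $i$, we write $\alpha=\alpha_i$ and $a=\alpha\dn$. The last packet of the flow has length $l$ if $i=i_0$, and $L_i$ otherwise.

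(a) For a packet-level flow, take $K=\alpha^+(\tau)$ and $z_j=a(j)$. All packets before the last have length $L_i$.

(b) For a bit-level flow, let
\[
b=\alpha^+(0),\quad X=\alpha^+(\tau),\quad \eta=\varepsilon/X,\quad\delta=\eta b/2\le\varepsilon .
\]
Choose $0=x_0<x_1<\dots<x_K=X$ with three properties: $x_1$ is the length of the last packet; $x_j-x_{j-1}\le L_i/2$ for $j\ge2$; and every value $\alpha^+(\nu\delta)$, $\nu=0,1,\dots$, that lies in $[x_1,X]$ is one of the $x_j$. There are finitely many such values. The $j$th packet from the end has length $x_j-x_{j-1}$, and
\[
z_j=a(x_j)+\eta\,(x_j-x_1).
\]
The second term stretches time slightly, which will make concavity of $\alpha$ unnecessary. We have
\begin{equation}\label{eq:osc}
a(x_j)\le a(x)+\delta\quad\text{for }x\in(x_{j-1},x_j].
\end{equation}
For $j=1$, this holds because $a(x_1)=0$. For $j\ge2$, let $\nu=\lceil a(x)/\delta\rceil$. By \eqref{eq:inva}, $\alpha^+(\nu\delta)\ge x>x_{j-1}$. The third property then gives $\alpha^+(\nu\delta)\ge x_j$, so $a(x_j)\le\nu\delta\le a(x)+\delta$.

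(c) Merge the flows, placing the last packet of flow $i_0$ after all others. This is packet $n$, and $A_n=t_0$. Serve the input with the schedule that Lemma~\ref{lem:lazy} below provides for the case considered.

\textbf{Step 2.} We check that the input is conforming. The function $a$ is super-additive. Indeed, if $0\le s<a(x)$ and $0\le t<a(y)$, then $\alpha(s+t)\le\alpha(s)+\alpha(t)<x+y$, so $a(x+y)\ge s+t$. If $a(x)$ or $a(y)$ is zero, monotonicity suffices. Now fix $j\le k$.

For a packet-level flow, $a$ is constant on each interval $(j-1,j]$, since $\alpha$ is integer-valued. Hence
\[
a(k)\ge a(j-\tfrac12)+a(k-j+\tfrac12)=a(j)+a(k-j+1).
\]
By \eqref{eq:inva}, $k-j+1\le\alpha^+(z_k-z_j)$, as required.

For a bit-level flow, by \eqref{eq:inva} we need
\begin{equation}\label{eq:conform}
a(x_k-x_{j-1})\le z_k-z_j .
\end{equation}
This is immediate if $j=1$. If $x_k-x_{j-1}\le b$, the left side is zero. In the remaining case $x_k-x_j>b-L_i/2\ge b/2$, so $\eta(x_k-x_j)\ge\delta$. For $x\in(x_{j-1},x_j]$, super-additivity and \eqref{eq:osc} give
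\begin{align*}
a(x_k-x)&\le a(x_k)-a(x)\\
&\le a(x_k)-a(x_j)+\delta\le z_k-z_j .
\end{align*}
Let $x\downarrow x_{j-1}$. Left-continuity of $a$ yields \eqref{eq:conform}.

\textbf{Step 3.} We bound the response time of packet $n$ from below. Fix $t\in[0,\tau]$ and consider the window $[t_0-t-2\varepsilon,t_0]$. A packet-level flow has at least $\alpha^+(t)$ packets in it, by \eqref{eq:inva}. A bit-level flow has at least $\alpha^+(t)$ bits in it. To see this, take $j$ with $\alpha^+(t)\in(x_{j-1},x_j]$. By \eqref{eq:osc} and \eqref{eq:inva},
\[
z_j\le a(\alpha^+(t))+\delta+\varepsilon\le t+2\varepsilon .
\]
Therefore the first packet $m$ in the window satisfies $S_{n-1}-S_{m-1}\ge w(t)$ and $A_m\ge A_n-t-2\varepsilon$. Since $t\in[0,\tau]$ is arbitrary,
\[
E_n(u)\ge A_n+\psi_\tau(u)-2\varepsilon\quad\text{for all }u\ge0 .
\]
Thus one input is nearly worst for all $u$ at once. Let $U=U_l$ in case (A) and $U=V_l$ in case (B). Packet $n$ is the last packet, so Lemma~\ref{lem:lazy} gives
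\[
D_n-A_n\ge\frac lc+\inf_{u\in U}\psi_\tau(u)-2\varepsilon .
\]
The theorem follows because $\tau$ and $\varepsilon$ are arbitrary.
\end{proof}

\begin{lemma}\label{lem:lazy}
Consider an input and one of the following cases.

(A) Some schedule for this input meets $\beta$, and
\[
G(t)=\sup_{u\ge0}\{F(t+u,t+u)-cu\}.
\]

(B) $\beta(t)\le ct$ for all $t$, and
\[
G(t)=\sup_{u\ge0}\{F(t,t+u)-cu\}.
\]
Then $Q_k=\inf\{t\ge0:G(t)>S_{k-1}\}$ is a schedule that meets $\beta$, and in case (B) this rule is causal. Every packet satisfies $Q_k\ge\inf_{u\ge0}E_k(u)$. If $k$ is the last packet, this holds with the infimum restricted to $U_{l_k}$ in case (A), and to $V_{l_k}$ in case (B).
\end{lemma}
\begin{proof}
In both cases,
\begin{gather}
F(t,t)\le G(t)\le I(t),\label{eq:G1}\\
G(t+d)\le G(t)+cd\quad\text{for }d\ge0.\label{eq:G2}
\end{gather}
The first inequality in \eqref{eq:G1} comes from $u=0$. For the second, in case (A), let $O^\circ$ be the output of a schedule that meets $\beta$. Then $F(t+u,t+u)\le O^\circ(t+u)\le I(t)+cu$. In case (B), $F(t,t+u)\le I(t)+\beta(u)\le I(t)+cu$. For \eqref{eq:G2}, compare the term $u$ of $G(t+d)$ with the term $u+d$ of $G(t)$. In case (A) they differ by exactly $cd$. In case (B), use also that $F$ is nonincreasing in its first argument.

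\emph{The schedule is valid.} For $t\ge A_k$, we have $F(t,t)\ge\min(S_k,\beta(t-A_k))$. Since $\beta$ is unbounded, $Q_k$ is finite. If $G(t)>S_{k-1}$, then $I(t)>S_{k-1}$ and so $t>A_k$. Hence $Q_k\ge A_k$. Next, for all $t\ge0$,
\begin{equation}\label{eq:G3}
G(t)\le S_{k-1}+c[t-Q_k]^+ .
\end{equation}
For $t<Q_k$, this follows from the definition of $Q_k$. For $t\ge Q_k$, apply \eqref{eq:G2} from a time that increases to $Q_k$, or use $G(0)=0$ if $Q_k=0$. By \eqref{eq:G3}, $G\le S_k$ on $[0,D_k]$, so $Q_{k+1}\ge D_k$.

\emph{It meets $\beta$.} Given $t$, let $k$ be the first packet with $D_k\ge t$. Then $O(t)$ equals the right side of \eqref{eq:G3}. If there is no such packet, then $O(t)=I(t)$. In both situations $O(t)\ge G(t)\ge F(t,t)$.

\emph{It is causal in case (B).} The packets that arrive before $t$ determine $I$, and hence $G$, on $[0,t]$. They therefore determine their own values of $\min(Q_k,t)$. All other packets have $Q_k\ge t$. This determines $O$ on $[0,t]$.

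\emph{Lower bound on $Q_k$.} Take any $t$ with $G(t)>S_{k-1}$, and recall that $t>A_k$. There is a $u\ge0$ such that
\begin{equation}\label{eq:all}
I(s)+\beta(t+u-s)>S_{k-1}+cu\quad\text{for }s\in[0,t'],
\end{equation}
where $t'=t+u$ in case (A) and $t'=t$ in case (B). For $m\le k$, put $s=A_m$ and use $I(A_m)\le S_{m-1}$. This gives $\beta(t+u-A_m)>S_{k-1}-S_{m-1}+cu$. By \eqref{eq:invb}, $t>E_k(u)$.

If $k$ is the last packet, then $I(t')\le S_k$, and $s=t'$ in \eqref{eq:all} gives $cu<l_k+\beta(t+u-t')$. This says that $u\in U_{l_k}$ in case (A), and that $u\in V_{l_k}$ in case (B). Taking the infimum over $t$ proves both claims.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\beta(t)\le ct$ for all $t$. In either model, $\Delta_l^0$ is the worst-case response time for all traffic specifications and lengths covered by Theorem~\ref{thm:tight} if and only if $\beta$ is $c$-Lipschitz.
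\end{corollary}
\begin{proof}
Sufficiency follows from \eqref{eq:lip} and Theorem~\ref{thm:tight}. Conversely, suppose that $\beta(s+u)>\beta(s)+cu$ for some $s\ge0$ and $u>0$, and let $x=\beta(s)$. By \eqref{eq:invb}, $\beta\up(x+cu)-u<s\le\beta\up(x)$. Take a single bit-level flow with $L_1=l>cu$ and $\alpha(t)=x+l$ for $t>0$. Then $w$ is the constant $x$ and $u\in U_l$, so $\Delta_l(V_l)\le\Delta_l(U_l)<\Delta_l^0$.
\end{proof}

\section{Delay Bound for Systems in Series}\label{sec:path}
Let one bit-level flow, possibly an aggregate, cross systems $h=1,\dots,H$, with service curves $\beta_h$ and line rates $c_h$. Any other traffic is accounted for in the $\beta_h$. Forwarding is store-and-forward: using a superscript for the system, $A_k^{h+1}=D_k^h$. The flow has arrival curve $\alpha$ at the first system. Its packet lengths belong to an arbitrary set $\mathcal L\subseteq(0,L]$, where $L\le\alpha^+(0)$. Let $\mathcal L^*$ be the set of finite sums of elements of $\mathcal L$, with repetitions allowed and $0$ included.

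Fix $l\in\mathcal L$. Call $(p_0,\dots,p_H;x_1,\dots,x_H)$ \emph{admissible} if all $p_h$ lie in $\mathcal L$, $p_H=l$, and, for each $h\ge1$,
\[
(x_h=0\text{ and }p_{h-1}=p_h)\quad\text{or}\quad x_h-p_{h-1}\in\mathcal L^* .
\]
Write $x=\sum_hx_h$, and define the following supremum over admissible tuples:
\begin{equation}\label{eq:gamma}
\Gamma_l=\sup\Big\{\sum_{h=1}^H\Big(\beta_h\up(x_h)+\frac{p_h}{c_h}\Big)-\alpha\dn(l+x)\Big\}.
\end{equation}

\begin{theorem}\label{thm:path}
(End-to-end delay) If each system meets its service curve, a packet of length $l$ has end-to-end delay at most $\Gamma_l$. If $\alpha$ is concave and each $\beta_h$ is $c_h$-Lipschitz, then $\Gamma_l$ is the supremum of this delay, even when all systems are required to satisfy Model~B.
\end{theorem}
\begin{proof}
Let $m_H=n$. For $h=H,\dots,1$, apply Lemma~\ref{lem:start} with $u=0$ to packet $m_h$ at system $h$. It gives an index $m_{h-1}\le m_h$ such that
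\begin{equation}\label{eq:hop}
D^h_{m_h}\le A^h_{m_{h-1}}+\beta_h\up(x_h)+p_h/c_h,
\end{equation}
where $p_h=l_{m_h}$ and $x_h=S_{m_h-1}-S_{m_{h-1}-1}$. With $p_0=l_{m_0}$, this tuple is admissible: the first alternative holds if $m_{h-1}=m_h$, and the second holds otherwise. Packets $m_0,\dots,n$ have total length $l+x$, so $A^1_n-A^1_{m_0}\ge\alpha\dn(l+x)$. Summing \eqref{eq:hop} over $h$ gives $D_n^H-A_n^1\le\Gamma_l$.

Conversely, take an admissible tuple with $\alpha\dn(l+x)<\infty$. Form a packet sequence from blocks $1,\dots,H$, followed by a final packet $n$ of length $l$. Block $h$ is empty if $x_h=0$. Otherwise it has total length $x_h$, begins with a packet of length $p_{h-1}$, and uses only lengths in $\mathcal L$. For $0\le h\le H$, let $m_h$ be the first packet after blocks $1,\dots,h$. Then $m_0=1$ and $m_H=n$. Downward induction on $h$, using admissibility, shows that $l_{m_h}=p_h$.

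Let $a=\alpha\dn$ and $A_k^1=a(S_k)$. By \eqref{eq:inva} and the concavity of $\alpha^+$, the function $a$ is convex. Since $S_j\ge l_j$ and $a(l_j)=0$, for $j\le k$ we have
\[
a(S_k)-a(S_j)\ge a(S_k-S_j+l_j)-a(l_j)=a(S_k-S_{j-1}).
\]
Thus the input is conforming.

Use the scheduler of Lemma~\ref{lem:lazy}(B) at every system. By that lemma and \eqref{eq:lip}, every packet satisfies $Q^h_k\ge E^h_k(0)$. Hence \eqref{eq:hop} holds with the inequality reversed. Sum over $h$, and use $A_1^1=0$ and $A_n^1=a(l+x)$. The delay of packet $n$ is then at least the value of the tuple in \eqref{eq:gamma}.
\end{proof}

For rate-latency curves $\beta_h(t)=R_h[t-T_h]^+$ with $0<R_h\le c_h$, we obtain a closed form. Let $R=\min_hR_h$ and
\begin{gather*}
\Delta=\sum_hT_h+\sup_{t\ge0}\Big\{\frac{\alpha(t)}R-t\Big\},\\
\sigma_j=\sum_{h<j}\frac1{c_h},\qquad\kappa_j=\frac1R-\frac1{R_j},\\
\mu=\max_{1\le j\le H}\{(L-l)\sigma_j-L\kappa_j\}.
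\end{gather*}

\begin{corollary}\label{cor:rl}
For these rate-latency curves,
\begin{equation}\label{eq:rl}
\Gamma_l\le\Delta-l\Big(\frac1R-\sum_{h=1}^H\frac1{c_h}\Big)+\mu .
\end{equation}
If $\mathcal L=(0,L]$, $\alpha$ is concave and $\alpha^+(0)\ge2L+l$, the right side is the exact worst-case end-to-end delay.
\end{corollary}
\begin{proof}
Since $\beta_h\up(y)=T_h+y/R_h$, the value of a tuple in \eqref{eq:gamma} is
\[
\sum_h\Big(T_h+\frac l{c_h}\Big)-\frac lR+\Big[\frac{l+x}R-\alpha\dn(l+x)\Big]+Z,
\]
where $Z=\sum_{h=1}^H\big((p_h-l)/c_h-\kappa_hx_h\big)$. By \eqref{eq:inva}, and because $\alpha^+(t)\le\alpha(t+\varepsilon)$ for all $\varepsilon>0$, the bracket is at most $\sup_t\{\alpha(t)/R-t\}$. For \eqref{eq:rl}, it remains to show that $Z\le\mu$.

Fix $h^*$ with $R_{h^*}=R$. Then $\kappa_{h^*}=0$, so $\mu\ge0$. If $l=L$, then $Z\le0\le\mu$. Otherwise let $q_h=\max_{i\ge h}p_i$ and, for $2\le j\le H$, let
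\[
d_j=q_{j-1}-q_j,\qquad\lambda_j=d_j/(L-l).
\]
The $\lambda_j$ are nonnegative and their sum is at most $1$. If $d_j>0$, then $p_{j-1}=q_{j-1}>p_j$, and admissibility gives $x_j\ge q_{j-1}\ge d_j+l\ge\lambda_jL$. The inequality $x_j\ge\lambda_jL$ also holds if $d_j=0$. Since $p_h-l\le\sum_{j>h}d_j$, we obtain
\[
Z\le\sum_{j=2}^H\lambda_j\big((L-l)\sigma_j-L\kappa_j\big)\le\mu .
\]

For the last claim, let $j$ attain $\mu$. We may take $j\ge h^*$, because $\sigma_j$ increases with $j$ and $\kappa_{h^*}=0$. Given $t\ge0$, let $x=\alpha^+(t)-l\ge2L$. Set $p_h=L$ for $h<j$ and $p_h=l$ for $h\ge j$. If $j=h^*$, set $x_j=x$. Otherwise set $x_j=L$ and $x_{h^*}=x-L\ge L$. All other $x_h$ are zero. This tuple is admissible, it has $Z=\mu$, and its bracket is at least $\alpha(t)/R-t$. Hence \eqref{eq:rl} is an equality, and Theorem~\ref{thm:path} applies.
\end{proof}

For $H=1$ we have $\mu=0$, and \eqref{eq:rl} is the bound of \cite{MSL19}.

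\textbf{Case Study:} With existing tools, one would add the packetization latency $L/c_h$ at each of the first $H-1$ hops \cite{TLM19}, concatenate the service curves, and apply \cite{MSL19} to the whole path. The result, $\Delta+L\sigma_H-l/R+l/c_H$, exceeds the right side of \eqref{eq:rl} by
\[
\min_{1\le j\le H}\{(L-l)(\sigma_H-\sigma_j)+L\kappa_j\}.
\]
This is positive whenever $l<L$ and $R_H>R$. For example, take seven hops with $c_h=100$~Mb/s and $T_h=120~\mu$s, with $R_1=10$~Mb/s and $R_h=50$~Mb/s for $h>1$. Let $L=1500$ bytes, $\mathcal L=(0,L]$ and $l=100$ bytes. Let $\alpha$ be a token bucket with a burst of $4500$ bytes and a rate of at most $10$~Mb/s. Concatenation gives $5088~\mu$s, whereas the exact worst case is $4416~\mu$s.

\section{Conclusion}\label{sec:conclusion}
A finite line rate forces a FIFO system to start a packet early enough to meet its later obligations. If the system is causal and guarantees its service curve to every input, these include obligations toward packets that may never arrive. The two resulting delay bounds are exact for every feasible unbounded service curve, under packet-level constraints and under bit-level constraints without a minimum packet length. For concave arrival curves and service curves that are Lipschitz at the line rate, we also found the exact delay along a path, for any set of packet lengths. For non-Lipschitz service curves, the exact worst case remains open on paths, and for bit-level flows with a positive minimum packet length. Our upper bounds remain valid in both situations.

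\end{document}
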